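\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MAJ}{\operatorname{MAJ}}

\title{Short Proofs for Interactive Learning\\ with Random Counter-examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the learning from random counter-examples (LRC) model, a learner proposes
hypotheses from a finite class $H$ and is shown a random mistake of each wrong
proposal. Answering a question of Angluin and Dohrn, Bhatia proved that if the
target has a known prior $\QQ$, then a learner who samples from the posterior
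needs at most $\log_2|H|$ counter-examples on average.

We prove this theorem by following one fixed hypothesis through the run. The
proof consists of one symmetry and one telescoping sum. It neither measures the
set of consistent hypotheses nor uses the minimax theorem. It also gives more:
each individual target $h^*$ is learned from at most $\log_2(1/\QQ(h^*))$
counter-examples in expectation. The same sum yields Bhatia's bounds for the
deterministic Majority algorithm. Finally, a second-moment calculation gives his
bound for arbitrary consistent learners, with the constant halved.
\end{abstract}

\section{Introduction}

A model that is already in use is often improved one reported mistake at a time.
How many reports are needed depends on who chooses them. If an adversary chooses,
a learner confined to its own concept class may have to try almost every
hypothesis. If they are chosen at random, logarithmically many reports are enough.

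This was discovered by \citet{AD17}, who introduced the LRC model. They asked
whether a randomized learner could achieve the same bound when the target is
drawn from a known prior. \citet{B21} showed that sampling from the posterior
does so. We regard this as the main theorem of his paper, which also analyzes a
deterministic learner and an arbitrary consistent learner.

Earlier proofs of the logarithmic bound show that the set of consistent
hypotheses shrinks. We instead fix a single hypothesis $g$. At a counter-example,
$g$ can agree with the query or with the target, but not with both. Under
posterior sampling the query and the target are interchangeable, so $g$ survives
$t$ counter-examples with probability at most $2^{-t}$. When $g$ is the target,
it survives all of them. The number $T$ of counter-examples therefore satisfies
\[
 \QQ(g)\,\Pr(T\ge t\mid h^*=g)\le 2^{-t}.
\]
This already gives the order $\log|H|$, and a telescoping sum gives the exact
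bound. We prove the following results, all for arbitrary label sets.

\begin{itemize}
\item \textbf{Randomized learning algorithm:} The expected learning time is at
most $\log_2(1/\QQ(h^*))$ for each target, and at most $\log_2|H|$ on average over
$\QQ$ (Theorem~\ref{thm:rand}). A learner who takes $\QQ$ to be uniform thus
achieves $\log_2|H|$ for \emph{every} target.

\item \textbf{Majority learning algorithm:} Fixing the target and drawing $g$ at
random gives Bhatia's bound $\log_{4/3}|H|$ and his tail bound at once. A variant
of the algorithm achieves $\log_2|H|$ at the same computational cost
(Theorem~\ref{thm:maj}).

\item \textbf{Arbitrary learning algorithm:} With probability at least
$1-\delta$, any consistent learner reaches error below $\epsilon$ within
$(1+2\ln(|H|/\delta))/\epsilon$ counter-examples (Theorem~\ref{thm:arb}).
\end{itemize}

The only outside facts used in the proofs are Bayes' rule and the inequalities of
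Jensen, Markov and Cauchy--Schwarz.

\section{Related Work}

Equivalence queries are due to \citet{A88}. When queries may lie outside $H$,
the halving algorithm needs at most $\log_2|H|$ counter-examples \citep{A88,L88}.
For queries inside $H$ and random counter-examples, \citet{AD17} obtained the
bound $\log_2|H|$ in expectation with their Max-Min algorithm, by excluding
certain cycles from an elimination graph. They also showed that this order of
growth is optimal in the worst case. \citet{CF20} and \citet{CFR24} adapted the
graph argument to obtain twice the Littlestone dimension. Our comparisons with
\citet{B21} refer to the arXiv version of that paper.

The simplest earlier proofs that we know are those of \citet{BLMMN26}. They
obtain a randomized learner by applying the minimax theorem to a game on the
consistent hypotheses, and a deterministic learner by maximizing a score. The
symmetry between query and target is central to their proof, as it is to those of
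Angluin and Dohrn and of Bhatia, and we take it from these works. The cancellation
in Lemma~\ref{lem:closest} is also known. It appears in Bhatia's analysis of the
Majority algorithm and in the deterministic argument of Braverman et al.

Several other ingredients are classical. Posterior sampling goes back to
\citet{T33}, and the fact that the sample and the truth have the same conditional
law underlies the analysis of \citet{RV14}. Bounding the survival probability of
one fixed hypothesis is the method of the Occam bound \citep{BEHW87}, where it is
applied to wrong hypotheses rather than to the target. Lemmas~\ref{lem:witness}
and~\ref{lem:risk} are elementary betting arguments in the sense of \citet{V39}.
\citet{LL16} use a martingale to bound the regret of posterior sampling in terms
of the prior mass of the true model. Querying a hypothesis of least total distance
to the remaining candidates is the rule of \citet{EK17}, in a different feedback
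model. The second-moment step in Theorem~\ref{thm:arb} is of the type introduced
by \citet{CE52}.

\section{Learning Models}

Let $X$ be a finite set of examples, and let $\PP$ be a known distribution that
gives each example positive probability. The concept class $H$ is a finite set of
functions from $X$ to an arbitrary set of labels. The teacher holds a target
$h^*\in H$. Write
\[
 D(h,h')=\{x\in X : h(x)\ne h'(x)\}.
\]

In round $i$ of the \emph{LRC model}, the learner queries some $h_i\in H$. If
$h_i=h^*$, the teacher accepts and the run ends. Otherwise the teacher draws a
fresh counter-example $x_i\sim\PP(\,\cdot\mid D(h_i,h^*))$ and reveals it together
with its label $y_i=h^*(x_i)$. The \emph{learning time} $T$ is the number of
counter-examples, so the run has $T+1$ rounds.

The \emph{PAC-LRC model} has an error parameter $\epsilon>0$. A hypothesis $h$ is
\emph{$\epsilon$-bad} if $\PP(D(h,h^*))\ge\epsilon$. The teacher answers
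$\epsilon$-bad queries as above and accepts all others. Bhatia also permits a
second stopping rule. It can only shorten a run, so we omit it.

\section{Algorithmic Results}

Section~\ref{sec:prelim} proves the telescoping lemma. Section~\ref{sec:maj}
applies it to deterministic learners, and Section~\ref{sec:rand} applies it to
the Randomized algorithm. Section~\ref{sec:arb} treats arbitrary learners. The
main theorem needs only Sections~\ref{sec:prelim} and~\ref{sec:rand}.
Throughout, $0<\delta<1$.

\subsection{Preliminaries}\label{sec:prelim}

\begin{definition}
The \emph{history} $R_i$ is the list of triples $(h_j,x_j,y_j)$ for $j\le i$. The
set of hypotheses that are \emph{consistent} at the start of round $i$ is
\[
 H_i=\{h\in H : h(x_j)=y_j\text{ for all }j<i\}.
\]
\end{definition}

All our learners choose $h_i\in H_i$. A counter-example removes the query and
never removes the target, so $T<|H|$.

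\begin{definition}
A \emph{witness} is a hypothesis $g\in H$, fixed or random, that is used only in
the analysis. Let $A_i$ be the event that $T\ge i$ and $g(x_j)=y_j$ for all
$j\le i$. In particular, $\Pr(A_0)=1$.
\end{definition}

\begin{lemma}\label{lem:witness}
Let $0<\rho<1$ and $q=\Pr(g=h^*)>0$. Suppose that the witness survives each new
counter-example with probability at most $\rho$, in the sense that
\begin{equation}\label{eq:survive}
 \Pr(A_i)\le\rho\,\Pr(A_{i-1}\text{ and }T\ge i)\qquad\text{for all }i\ge1.
\end{equation}
Then $\EE[\rho^{-T}\mid g=h^*]\le 1/q$. Consequently, given $g=h^*$, the mean of
$T$ is at most $\log_{1/\rho}(1/q)$, and $T\le\log_{1/\rho}(1/(q\delta))$ with
probability at least $1-\delta$.
\end{lemma}

\begin{proof}
If $T=i$ and $g=h^*$, then $A_i$ occurs. Hence
\[
 \Pr(T=i,\ g=h^*)\le\Pr(A_i)-\Pr(A_i,\ T\ge i+1)
 \le\Pr(A_i)-\rho^{-1}\Pr(A_{i+1}).
\]
Multiply by $\rho^{-i}$ and sum over $i\ge0$. The left side becomes
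$q\,\EE[\rho^{-T}\mid g=h^*]$, and the right side telescopes to $\Pr(A_0)=1$. The
two consequences are Jensen's and Markov's inequalities.
\end{proof}

\subsection{Majority Learning Algorithm}\label{sec:maj}

We analyze Bhatia's Majority algorithm together with a variant, which we call the
Medoid algorithm. They differ only in the score that they maximize.

\begin{definition}
Let $\MAJ_i(x)$ be a most frequent label at $x$ among the members of $H_i$. The
\emph{Majority score} and the \emph{Medoid score} of $h\in H_i$ are, respectively,
\[
 \PP\{x:h(x)=\MAJ_i(x)\}
 \qquad\text{and}\qquad
 \frac1{|H_i|}\sum_{f\in H_i}\PP\{x:h(x)=f(x)\}.
\]
Ties between labels or between scores are settled by any fixed rule.
\end{definition}

\begin{algorithm}[ht]
\For{$i=1,2,\ldots$}{
 Query a member $h_i$ of $H_i$ with the largest score\;
 Stop if it is accepted, and otherwise form $H_{i+1}$ from $(x_i,y_i)$\;
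}
\caption{Majority and Medoid Learning Algorithms}
\end{algorithm}

Both scores can be read off from the label counts at each example, so a round
costs $\mathcal{O}(|H||X|)$ operations. Lemma~\ref{lem:closest} handles one round
of either algorithm. Theorem~\ref{thm:maj} then uses a fixed target and a random
witness.

\begin{lemma}\label{lem:closest}
Let $f$ be a fixed or random function on $X$, and let $h$ maximize
$s(h)=\EE_f\,\PP\{x:h(x)=f(x)\}$ over $H_i$. If $h\ne h^*$ and
$x\sim\PP(\,\cdot\mid D(h,h^*))$ is independent of $f$, then
$\Pr(f(x)=h^*(x))\le\frac12$.
\end{lemma}

\begin{proof}
Examples outside $D(h,h^*)$ contribute equally to $s(h)$ and $s(h^*)$. Since
$h^*\in H_i$,
\[
 \Pr(f(x)=h(x))-\Pr(f(x)=h^*(x))=\frac{s(h)-s(h^*)}{\PP(D(h,h^*))}\ge0.
\]
The two events on the left are disjoint, so the second has probability at most
$\frac12$.
\end{proof}

\begin{theorem}\label{thm:maj}
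Let $b=4/3$ for the Majority algorithm and $b=2$ for the Medoid algorithm. For
every target, $\EE[T]\le\log_b|H|$, and $T\le\log_b(|H|/\delta)$ with probability
at least $1-\delta$.
\end{theorem}

\begin{proof}
Draw the witness $g$ uniformly from $H$, independently of the run. Condition on a
history $R_{i-1}$ for which $h_i\ne h^*$, and on $A_{i-1}$. Then $g$ is uniform on
$H_i$ and independent of $x_i$.

For the Medoid algorithm, Lemma~\ref{lem:closest} with $f=g$ gives
\eqref{eq:survive} with $\rho=\frac12$. For the Majority algorithm, it shows that
$y_i\ne\MAJ_i(x_i)$ with probability at least $\frac12$. In that case at most half
of $H_i$ gives $x_i$ the label $y_i$, so \eqref{eq:survive} holds with
$\rho=\frac34$. Now apply Lemma~\ref{lem:witness}, noting that the event $g=h^*$
has probability $1/|H|$ and is independent of $T$.
\end{proof}

\subsection{Randomized Learning Algorithm}\label{sec:rand}

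The target is now drawn from a known prior $\QQ$ on $H$.

\begin{definition}
$\QQ_i$ is the conditional distribution of $h^*$ given $R_{i-1}$. Thus
$\QQ_1=\QQ$.
\end{definition}

\begin{algorithm}[ht]
\For{$i=1,2,\ldots$}{
 Query $h_i\sim\QQ_i$, drawn with fresh randomness\;
 Stop if it is accepted\;
 Set $\QQ_{i+1}(f)\propto\QQ_i(f)/\PP(D(h_i,f))$ for $f\in H_{i+1}$, and $0$
 elsewhere\;
}
\caption{Randomized Learning Algorithm}
\end{algorithm}

The update is Bayes' rule: given $R_{i-1}$ and $h^*=f$, the observed triple has
probability $\QQ_i(h_i)\PP(x_i)/\PP(D(h_i,f))$ if $f\in H_{i+1}$, and $0$
otherwise. It costs $\mathcal{O}(|H||X|)$ operations. The analysis does not use
this formula. It applies Lemma~\ref{lem:witness} with a random target and a fixed
witness.

\begin{theorem}[Main theorem]\label{thm:rand}
For every $g\in H$ with $\QQ(g)>0$, the Randomized algorithm satisfies
\[
 \EE[T\mid h^*=g]\le\log_2\frac1{\QQ(g)}.
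\]
Hence $\EE[T]\le\sum_{g:\QQ(g)>0}\QQ(g)\log_2(1/\QQ(g))\le\log_2|H|$.
\end{theorem}

\begin{proof}
Take $g$ as the witness, and condition on $R_{i-1}$, which determines whether
$A_{i-1}$ occurs. Then $h_i$ and $h^*$ are independent draws from $\QQ_i$.
Exchanging them changes neither the event $\{T\ge i\}=\{h_i\ne h^*\}$ nor the
distribution from which $x_i$ is drawn. So, given also $T\ge i$, the events
\[
 g(x_i)=h^*(x_i)\qquad\text{and}\qquad g(x_i)=h_i(x_i)
\]
are equally likely. They are disjoint, so \eqref{eq:survive} holds with
$\rho=\frac12$. Lemma~\ref{lem:witness} with $q=\QQ(g)$ gives the first claim.
Averaging over $g$ and applying Jensen's inequality gives the second.
\end{proof}

The learner sees only the history, so conditioning on $h^*=g$ is the same as
running the algorithm against the fixed target $g$. The teacher therefore need not
use a prior at all. With $\QQ$ uniform, every target is learned from at most
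$\log_2|H|$ counter-examples in expectation and, by Lemma~\ref{lem:witness}, from
at most $\log_2(|H|/\delta)$ with probability at least $1-\delta$.

\subsection{Arbitrary Learning Algorithm}\label{sec:arb}

We turn to the PAC-LRC model and fix the target. The learner may choose among the
consistent hypotheses by any rule, even one that is randomized or depends on $h^*$.

\begin{algorithm}[ht]
\For{$i=1,2,\ldots$}{
 Query any $h_i\in H_i$\;
 Stop if it is accepted, and otherwise form $H_{i+1}$ from $(x_i,y_i)$\;
}
\caption{Arbitrary Learning Algorithm}
\end{algorithm}

\begin{definition}
Let $L=\ln(|H|/\delta)$. For $i\le T$, let $D_i=D(h_i,h^*)$. The \emph{risk} of
$g\in H$ in round $i$ is $p_i(g)=\PP(D(g,h^*)\mid D_i)$. This is the probability,
given the past and $h_i$, that $g$ is wrong on $x_i$.
\end{definition}

Lemma~\ref{lem:risk} says that no hypothesis is likely to survive much total risk.
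Applied to the queries, it says that the sets $D_i$ overlap little.
Theorem~\ref{thm:arb} concludes that there cannot be many of them.

\begin{lemma}\label{lem:risk}
With probability at least $1-\delta$, we have $\sum_{i\le t}p_i(g)\le L$ for all
$t\le T$ and all $g\in H_{t+1}$.
\end{lemma}

\begin{proof}
Fix $g$. For $t\le T$, let
$M_t=\one\{g\in H_{t+1}\}\exp\bigl(\sum_{i\le t}p_i(g)\bigr)$, so that $M_0=1$. A
round of risk $p$ multiplies $M_t$ by $e^p$ with probability $1-p$, and by $0$
otherwise. Since $(1-p)e^p\le1$, no round increases it in conditional expectation.
Freeze it when it first exceeds $e^L$ or when the run ends. This happens within
$|H|$ rounds, so the frozen value has mean at most $1$. By Markov's inequality it
exceeds $e^L$ with probability at most $\delta/|H|$. A union bound over $g$
finishes the proof.
\end{proof}

\begin{theorem}\label{thm:arb}
With probability at least $1-\delta$, the Arbitrary algorithm has
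$T\le(1+2L)/\epsilon$.
\end{theorem}

\begin{proof}
Fix a run on which the conclusion of Lemma~\ref{lem:risk} holds. For $j\le T$, the
query $h_j$ is $\epsilon$-bad and lies in $H_j$. Hence $\PP(D_j)\ge\epsilon$ and
$\sum_{i<j}\PP(D_j\mid D_i)\le L$. The function
$F=\sum_{i\le T}\one_{D_i}/\PP(D_i)$ on $X$ has mean $T$ under $\PP$. By
Cauchy--Schwarz,
\[
 T^2\le\sum_{x\in X}\PP(x)F(x)^2
 =\sum_{j\le T}\frac{1+2\sum_{i<j}\PP(D_j\mid D_i)}{\PP(D_j)}
 \le T\cdot\frac{1+2L}{\epsilon}.\qedhere
\]
\end{proof}

Taking $\delta=e^{-s}$ and integrating over $s>0$ also gives
$\EE[T]\le(3+2\ln|H|)/\epsilon$.

\section{Discussion}

Bhatia's proof of the main theorem introduces the fraction of hypotheses
eliminated at each example and its mean for each query--target pair. It proves two
pairwise inequalities, bounds a quadratic form, and then appeals to the induction
on $|H|$ of Angluin and Dohrn. \citet{BLMMN26} turn a similar pairwise inequality
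into a guarantee for every target by solving a zero-sum game in each round, which
produces a different learner. They then count the rounds that halve $H_i$. This
count gives $2\log_2|H|$.

The proof of Theorem~\ref{thm:rand} keeps only the symmetry from these arguments.
It needs no minimax theorem because it never claims progress against a particular
target in a particular round. The survival probability $\frac12$ is an average over
targets. We condition on the target once, at the end, and pay a single factor
$1/\QQ(g)$. For the same reason, the proof applies unchanged to any known
counter-example rule that is symmetric in the query and the target, provided that
the learner uses the corresponding posterior. It does not recover the
Littlestone-dimension bounds of Braverman et al., or their guarantee against
changing targets. Neither is part of Bhatia's theorem.

For the Majority algorithm the gain is smaller, since the one-round estimate is the
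known one. Lemma~\ref{lem:witness} replaces the two inductions that Bhatia uses for
the mean and the tail. It also shows that the majority vote can be dropped.
Agreeing with the witness directly, as the Medoid algorithm does, shortens the proof
and attains the constant of Max-Min without its $\mathcal{O}(|H|^2|X|)$ cost per
round.

For arbitrary learners, Lemma~\ref{lem:risk} is Bhatia's elimination estimate,
written with a stopping rule because the risks depend on the past. His proof
continues with a threshold for each example, a division into light and heavy
examples, and a charging argument that ends at $(2+4L)/\epsilon$. The single display
in Theorem~\ref{thm:arb} replaces these steps and gives half that bound.

\section{Conclusion and Future Work}

The logarithmic learning time of posterior sampling follows from the survival
probability of one hypothesis, and it holds target by target. Exchanging the roles
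of the fixed and the random hypothesis gives the deterministic bounds. The
algorithms still examine all consistent hypotheses in each round. Since the proof of
the main theorem uses only that the query and the target are interchangeable, it
would be useful to know which exponentially large classes admit an efficient sampler
with this property, exactly or approximately.

\end{document}
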